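\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Lv}{L_\infty^v}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A One-Step Proof of Consistency for Differential TD Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential TD learning fits the gradient of a value function by least squares. The known proof of consistency passes through an infinite series for this gradient, and the series is justified by spectral theory in a weighted Sobolev space.

It is shown here that this step can be bypassed. Consistency follows from one step of the Bellman equation, one step of the eligibility recursion, and the ergodic theorem. The argument applies to both discounted and average cost.

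The original statement needs a correction: an example satisfies all of its hypotheses, and yet the algorithm has the wrong limit. The limit is identified in general. It is the desired one if the value function obeys the same growth bound as the basis, or if the invariant measure has a lower semicontinuous density.
\end{abstract}

\section{Introduction}

The setting is a Markov chain on $\R^d$ with transition kernel $P$, generated by
\begin{equation}
X(t+1)=a(X(t),N(t+1)),
\label{e:model}
\end{equation}
where $a$ is continuous and $\{N(t)\}$ is an i.i.d.\ sequence in $\R^m$. Its invariant distribution is denoted $\pi$.

\subsection{Value functions and differential TD learning}

A cost function $c$ and a discount factor $\alpha\in(0,1)$ determine a value function and its Bellman equation,
\begin{equation}
h_\alpha=\sum_{t=0}^\infty\alpha^tP^tc,\qquad h_\alpha-\alpha Ph_\alpha=c.
\label{e:bellman}
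\end{equation}
Given a basis $\psi\colon\R^d\to\R^\ell$, Devraj and Meyn \cite{DM} proposed the $\nabla$-LSTD algorithm to compute
\begin{equation}
\theta^*=\mathop{\rm arg\,min}_\theta\int\|\nabla(\theta^T\psi)-\nabla h_\alpha\|^2\,d\pi.
\label{e:goal}
\end{equation}
As in that paper, any mention of $\theta^*$ presupposes that $h_\alpha$ is $C^1$ with $\nabla h_\alpha\in L_2(\pi)$. Their main result, \cite[Prop.~3.4]{DM}, states that the algorithm converges to $\theta^*$.

\subsection{Prior analysis}

The proof in \cite{DM} rests on the expansion
\begin{equation}
\nabla h_\alpha=\sum_{t=0}^\infty\alpha^t\,\nabla P^tc.
\label{e:series}
\end{equation}
Each term is written as an expected pathwise derivative and shifted back in time, and the terms are then reassembled. The difficult step is \eqref{e:series} itself, which is asserted in \cite{DM} without proof. The journal version \cite{DKM21} differentiates the individual terms by a truncation argument that calls on three auxiliary lemmas. For the sum it refers to \cite[Theorem~2.4]{DKM20}. That theorem assumes a smooth transition density and a Donsker--Varadhan drift condition, and it is proved by finite-rank approximation and spectral theory.

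\subsection{A one-step argument}

The algorithm averages $\varphi(t)^T\nabla c(X(t))$, where $\varphi$ is the eligibility process. Comparing two consecutive times in steady state gives, for every test function $f$,
\begin{equation}
\E\bigl[\varphi(0)^T\,\nabla(f-\alpha Pf)(X(0))\bigr]=\int(\nabla\psi)^T\nabla f\,d\pi.
\label{e:key}
\end{equation}
For $f=h_\alpha$, the left side is the limit of the algorithm's average, and the right side is the vector in the normal equations for \eqref{e:goal}. The contributions of this paper are as follows.
\begin{enumerate}
\item A short and complete proof of consistency is obtained from \eqref{e:key} whenever $h_\alpha$ is an admissible test function. It does not use \eqref{e:series}.
\item With no condition on $h_\alpha$, the same identity determines the limit of the algorithm. Consistency follows for every model in which \eqref{e:series} holds, and so wherever the argument of \cite{DM} is valid. It also follows for models with a continuous transition density, without the drift condition or the spectral theory of \cite{DKM20}.
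\item As printed, \cite[Prop.~3.4]{DM} is false, so some additional condition is unavoidable. The counterexample also shows that the exponent in our growth condition is sharp.
\end{enumerate}

Several ideas are borrowed. The stationary eligibility process and the use of the ergodic theorem come from \cite{DM}. Identity \eqref{e:key} is a gradient form of the adjoint relation behind the optimality of TD(1); see \cite{TVR} and \cite[Ch.~11]{CTCN}. Its closest relative is the result in \cite{DKM21} that the variant $\nabla$-LSTD(1) also solves \eqref{e:goal}, which corresponds to $f$ in the span of the basis. Differentiation of the Bellman equation is the basis of dual heuristic programming \cite{Werbos}. No result from these works is assumed below.

Section~\ref{s:rep} sets out the assumptions, and Section~\ref{s:TD} contains the theorem and its proof. The counterexample is in Section~\ref{s:ex}, and it plays no part in the proof.

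\section{Assumptions and representations}
\label{s:rep}

\subsection{Markovian model}

Let $v\colon\R^d\to[1,\infty)$ be continuous, and let $\Lv$ consist of the measurable functions with $\|f\|_v:=\sup|f|/v<\infty$. The test functions form the vector space
\[
\cH=\{f\in C^1:\ f^2\in\Lv,\ \|\nabla f\|^2\in\Lv\}.
\]
Assumptions A1--A3 below are those of \cite{DM}, and are in force through Section~\ref{s:TD}.

\medskip\noindent\textbf{Assumption A1:} The chain has a unique invariant probability measure $\pi$, and there are $b_0<\infty$ and $\rho_0\in(0,1)$ such that
\[
|P^tf(x)-\pi(f)|\le b_0\rho_0^t\|f\|_v\,v(x),\qquad f\in\Lv,\ x\in\R^d,\ t\ge0.
\]

\noindent\textbf{Assumption A2:} The disturbances $N(1),N(2),\dots$ are independent of $X(0)$. The map $a$ is $C^1$ in $x$, and its Jacobian $D_xa=[\partial a_i/\partial x_j]$ is bounded.

\medskip
Write $J(t)=D_xa(X(t-1),N(t))$. By the chain rule, $S(t)=J(t)\cdots J(1)$ is the Jacobian of $X(t)$ with respect to $X(0)$, with $S(0)=I$.

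The pair $(X(t),N(t))$ is a Markov chain whose law is obtained from that of $X(t-1)$ by a fixed kernel. By A1, this law converges in total variation to a limit that does not depend on the initial state. The pair therefore has a stationary and ergodic version indexed by $t\in\mathbb{Z}$, in which $N(t+1)$ is independent of the path up to time $t$. The symbol $\E$ refers to this version, and $\E_x$ to the chain started at $x$.

\medskip\noindent\textbf{Assumption A3:} For all $f,g\in\cH$,
\[
\sum_{t=0}^\infty\E\bigl|\nabla f(X(t))^TS(t)\nabla g(X(0))\bigr|<\infty.
\]

Assumption A1 gives $P^tv\le Bv$ for all $t$, with $B=\pi(v)+b_0$. If $c^2\in\Lv$, then $|P^tc|^2\le P^t(c^2)\le B\|c^2\|_v\,v$. Hence the series in \eqref{e:bellman} converges locally uniformly, its sum solves the Bellman equation, and $h_\alpha^2\in\Lv$.

\subsection{The gradient of an expectation}

The following formula appears in \cite[Prop.~2.2]{DKM21}. Truncation is replaced here by uniform integrability, a standard device for pathwise derivatives \cite[Ch.~VII]{AG}.

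\begin{lemma}
\label{t:diff}
If $f\in\cH$ and $t\ge0$, then $P^tf\in\cH$ and $\nabla P^tf(x)=\E_x[S(t)^T\nabla f(X(t))]$.
\end{lemma}

\begin{proof}
Regard $f(X(t))$ as a random $C^1$ function $\Phi(x)$ of the initial state, so that $\nabla\Phi(x)=S(t)^T\nabla f(X(t))$. Since $S(t)$ is bounded and $P^tv\le Bv$, there is a constant $K$ with
\[
\E\bigl[\Phi(x)^2+\|\nabla\Phi(x)\|^2\bigr]\le Kv(x).
\]
On any ball the gradients of $\Phi$ are thus bounded in $L_2$. So are its difference quotients, which are averages of directional derivatives along segments. Both families are uniformly integrable, so their pathwise limits pass through the expectation. It follows that $P^tf=\E\Phi$ has gradient $\E\nabla\Phi$, and that this gradient is continuous. The displayed bound and Jensen's inequality give $P^tf\in\cH$.
\end{proof}

\section{Differential TD learning}
\label{s:TD}

\subsection{The algorithm}

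Assume that $\psi_1,\dots,\psi_\ell\in\cH$, and let $\nabla\psi$ be the $d\times\ell$ matrix with columns $\nabla\psi_j$. The eligibility process obeys
\begin{equation}
\varphi(t)=\alpha J(t)\varphi(t-1)+\nabla\psi(X(t)).
\label{e:trace}
\end{equation}
The other recursions in \cite{DM} have gain $1/t$. Whatever their initial values, they produce the averages
\begin{align*}
b(t)&=\frac1t\sum_{s=1}^t\varphi(s)^T\nabla c(X(s)),&
M(t)&=\frac1t\sum_{s=1}^t\nabla\psi(X(s))^T\nabla\psi(X(s)),\\
\bar c(t)&=\frac1t\sum_{s=1}^tc(X(s)),&
\bar h_\alpha(t)&=\frac1t\sum_{s=1}^t\theta(s)^T\psi(X(s)).
\end{align*}
Here $\theta(t)=M(t)^{-1}b(t)$, with an arbitrary value if $M(t)$ is singular. The last two averages serve to estimate $\kappa(\theta)=\pi(c)/(1-\alpha)-\pi(\theta^T\psi)$, the constant for which $\theta^T\psi+\kappa(\theta)$ has the same mean as $h_\alpha$.

\subsection{Convergence analysis}

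Put $\langle\psi,f\rangle=\int(\nabla\psi)^T\nabla f\,d\pi$ and $M=\int(\nabla\psi)^T\nabla\psi\,d\pi$. Let $h_{\alpha,n}=\sum_{t<n}\alpha^tP^tc$ be the value function with horizon $n$. When $M$ is nonsingular, the normal equations for \eqref{e:goal} and for its finite-horizon counterpart give
\[
\theta^*=M^{-1}\langle\psi,h_\alpha\rangle,\qquad \theta_n^*=M^{-1}\langle\psi,h_{\alpha,n}\rangle.
\]
As in \cite{DM}, the theorem concerns the following stationary solution of \eqref{e:trace}.

\begin{lemma}
\label{t:stat}
Let $U_k(t)=\alpha^kJ(t)\cdots J(t-k+1)\nabla\psi(X(t-k))$, where the empty product is $I$. Then $\varphi(t)=\sum_{k\ge0}U_k(t)$ converges absolutely a.s.\ and solves \eqref{e:trace}. For each $f\in\cH$, the vector $\varphi(t)^T\nabla f(X(t))$ is integrable.
\end{lemma}

\begin{proof}
By stationarity, $\delta_k(f):=\E\|U_k(t)^T\nabla f(X(t))\|$ does not depend on $t$. Evaluating it at $t=k$ and using A3 gives $\sum_k\delta_k(f)<\infty$. The choice $f(x)=\arctan x_i$ shows that the $i$th rows of the $U_k(t)$ are a.s.\ absolutely summable, and general $f$ gives the integrability. Finally, \eqref{e:trace} holds because $U_{k+1}(t)=\alpha J(t)U_k(t-1)$.
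\end{proof}

\begin{theorem}
\label{t:main}
Suppose that A1--A3 hold, that $c,\psi_1,\dots,\psi_\ell\in\cH$, and that $M$ is nonsingular. Then $\theta^\circ=\lim_n\theta_n^*$ exists, and for the stationary process, with probability one,
\[
\theta(t)\to\theta^\circ,\qquad
\bar c(t)\to\pi(c),\qquad
\bar h_\alpha(t)\to\pi(\psi)^T\theta^\circ,\qquad
\frac{\bar c(t)}{1-\alpha}-\bar h_\alpha(t)\to\kappa(\theta^\circ).
\]
Moreover, $\theta^\circ=\theta^*$ under any one of the following conditions:
\begin{enumerate}
\item[\rm(a)] $\|\nabla h_\alpha\|^2\in\Lv$;
\item[\rm(b)] the expansion \eqref{e:series} holds $\pi$-a.e.;
\item[\rm(c)] $\pi$ has a lower semicontinuous density with respect to Lebesgue measure.
\end{enumerate}
\end{theorem}

With $\theta^\circ=\theta^*$, these are all the conclusions of \cite[Prop.~3.4]{DM}, and (b) is the property taken for granted in its proof. Condition (c) holds if some $P^t$ has a density $p_t(x,y)$ that is continuous in $y$, since $\int\pi(dx)p_t(x,y)$ is then lower semicontinuous by Fatou's lemma.

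The bound on $\nabla c$ is printed in \cite{DM} without the square. The proof there applies A3 to $c$, which requires $c\in\cH$. Under (a) the distinction disappears, because $c=h_\alpha-\alpha Ph_\alpha$ lies in $\cH$ by Lemma~\ref{t:diff}.

The proof of the theorem rests on a single computation.

\begin{lemma}
\label{t:key}
Identity \eqref{e:key} holds for every $f\in\cH$.
\end{lemma}

\begin{proof}
We have
\begin{align*}
\E[\varphi(0)^T\nabla f(X(0))]
&=\E[\varphi(1)^T\nabla f(X(1))]\\
&=\langle\psi,f\rangle+\alpha\E[\varphi(0)^TJ(1)^T\nabla f(X(1))]\\
&=\langle\psi,f\rangle+\alpha\E[\varphi(0)^T\nabla Pf(X(0))].
\end{align*}
The first line is stationarity, with integrability from Lemma~\ref{t:stat}. The second is \eqref{e:trace}, and its last integrand is a difference of two integrable vectors. For the third, integrate out $N(1)$, which is independent of $(\varphi(0),X(0))$, and apply Lemma~\ref{t:diff} with $t=1$.
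\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $b=\E[\varphi(0)^T\nabla c(X(0))]$ and define $\theta^\circ=M^{-1}b$. By Birkhoff's theorem, the averages of an integrable, stationary, ergodic sequence converge a.s.\ to its mean. Hence $b(t)\to b$, $M(t)\to M$ and $\bar c(t)\to\pi(c)$, and so $\theta(t)\to\theta^\circ$. The averages of $\|\psi(X(s))\|$ are a.s.\ bounded, so replacing $\theta(s)$ by $\theta^\circ$ in $\bar h_\alpha(t)$ causes an error that tends to zero. This gives the two remaining limits.

\smallskip\noindent\emph{Condition (a).} Here $h_\alpha\in\cH$. Lemma~\ref{t:key} with $f=h_\alpha$ reads $b=\langle\psi,h_\alpha\rangle$, that is, $\theta^\circ=\theta^*$. This completes the proof of consistency under (a).

\smallskip\noindent\emph{The limit in general.} Take instead $f=h_{\alpha,n}\in\cH$, for which $f-\alpha Pf=c-\alpha^nP^nc$. Lemmas~\ref{t:key} and~\ref{t:diff} give
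\[
\|b-M\theta_n^*\|
=\alpha^n\bigl\|\E[\varphi(0)^T\nabla P^nc(X(0))]\bigr\|
\le\E\bigl\|(\alpha^nS(n)\varphi(0))^T\nabla c(X(n))\bigr\|.
\]
Since $\alpha^nS(n)\varphi(0)=\sum_{k\ge n}U_k(n)$, the right side is at most $\sum_{k\ge n}\delta_k(c)$, which tends to zero. Thus $\theta_n^*\to\theta^\circ$.

\smallskip\noindent\emph{Condition (b).} By Lemma~\ref{t:diff} and A3,
\begin{equation}
\sum_{t=0}^\infty\int|\nabla g^T\,\nabla P^tc|\,d\pi<\infty,\qquad g\in\cH.
\label{e:dom}
\end{equation}
Take $g=\psi_j$. Dominated convergence gives $\langle\psi,h_{\alpha,n}\rangle\to\langle\psi,h_\alpha\rangle$, so $\theta_n^*\to\theta^*$.

\smallskip\noindent\emph{Condition (c).} The set where the density is positive is a countable union of open balls, on each of which the density is bounded away from zero. On such a ball, \eqref{e:dom} with $g(x)=\arctan x_i$ shows that $\partial_ih_{\alpha,n}$ converges a.e.\ and in $L_1(dx)$. Since $h_{\alpha,n}\to h_\alpha$ uniformly there, the limit is the distributional derivative of $h_\alpha$, which is $\partial_ih_\alpha$. Hence (b) holds.
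\end{proof}

\subsection{Extensions}

\subsubsection*{Average cost}

Let $\tilde c=c-\pi(c)$ and $h=\sum_{t\ge0}P^t\tilde c$. For the signed measure $\mu=P^t(x,\cdot)-\pi$, the Cauchy--Schwarz inequality and A1 give
\[
|P^t\tilde c(x)|^2\le|\mu|(1)\,|\mu|(c^2)\le2b_0\rho_0^t\|c^2\|_v\,v(x).
\]
So the series for $h$ converges locally uniformly, $h^2\in\Lv$, and $h-Ph=\tilde c$. These were the only uses of $\alpha<1$ in the analysis of $\theta(t)$. The assertions of Theorem~\ref{t:main} about $\theta(t)$ and $\theta^\circ$ therefore hold for $\alpha=1$, with $(h,\tilde c)$ in place of $(h_\alpha,c)$.

\subsubsection*{Arbitrary initial eligibility}

Adding a matrix $\Delta$ to $\varphi(0)$ changes $t\,b(t)$ by $\Delta^T\sum_{s=1}^t\alpha^sS(s)^T\nabla c(X(s))$. This is a.s.\ bounded in $t$, by A3 with $f=c$ and $g(x)=\arctan x_i$. The limits are therefore the same for every $\varphi(0)$.

\section{A counterexample}
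\label{s:ex}

Conditions (a)--(c) cannot simply be deleted, and the exponent $2$ in (a) cannot be lowered.

\begin{proposition}
\label{t:ex}
Let $\alpha\in(0,1)$ and $q\in(0,2)$. There is a model on $\R^2$ satisfying A1--A3, with $\ell=1$ and $M=1$, such that:
\begin{enumerate}
\item[\rm(i)] $c$ and $\psi$ are smooth and bounded, with bounded gradients;
\item[\rm(ii)] $h_\alpha$ is smooth and bounded, $\nabla h_\alpha\in L_2(\pi)$, and $\|\nabla h_\alpha\|^q\in\Lv$;
\item[\rm(iii)] for the stationary process $\theta(t)=0$ a.s.\ for all $t\ge1$, while $\theta^*>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\lambda>1$ with $\alpha\lambda^{1-q/2}>1$, and then $p\in(0,\lambda^{-2})$. Put $r=1/(\alpha p)$, so that $r>\lambda$. Write $x=(u,z)$ and $\eps(z)=1/(1+\lambda^z)$. The function $\eps$ is decreasing, takes values in $(0,1)$, and has a bounded derivative. Define $y=y(u,z)$ by
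\[
u=y^3+\eps(z)\arctan y.
\]
The $y$-derivative of the right side is $D=3y^2+\eps(z)/(1+y^2)\ge y^2+\eps(z)$. Hence $(y,z)$ is a smooth global coordinate system, and
\begin{equation}
\nabla y=D^{-1}\bigl(1,\,-\eps'(z)\arctan y\bigr)^T,\qquad
\sup_x\,(y^2+\eps(z))\|\nabla y\|<\infty.
\label{e:y}
\end{equation}

\smallskip\noindent\emph{The dynamics and A2.} Let $F$ be the map $(y,z)\mapsto(ry,z+1)$. In the original coordinates,
\[
F(u,z)=\bigl(r^3u-r^3\eps(z)\arctan y+\eps(z+1)\arctan(ry),\ z+1\bigr),
\]
and its Jacobian is bounded by \eqref{e:y}. Let $a(x,n)=\min(|n|,1)F(x)$, with $N(t)$ equal to $1$ with probability $p$ and to $0$ otherwise. Then A2 holds. At each step the chain either applies $F$ or returns to the origin.

\smallskip\noindent\emph{A1.} The invariant measure gives mass $(1-p)p^k$ to the point $(0,k)$, $k\ge0$. Since $p\lambda^2<1$, we have $\pi(\eps^{-2})<\infty$. Take $v(x)=\eps(z)^{-q}$, so that $\pi(v)<\infty$ and $v\circ F\le\lambda^qv$. A return to the origin erases the initial state, and therefore
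\[
|P^tf(x)-\pi(f)|=p^t\,|f(F^t(x))-\pi(f\circ F^t)|\le(p\lambda^q)^t\|f\|_v\,(v(x)+\pi(v)).
\]
This gives A1, including uniqueness of $\pi$.

\smallskip\noindent\emph{A3.} Start from $(0,k)$. Then $S(t)=0$ unless $N(1)=\dots=N(t)=1$, an event of probability $p^t$. On that event,
\[
S(t)=\operatorname{diag}\bigl(r^t\eps(k+t)/\eps(k),\,1\bigr),\qquad
\|S(t)\|\le2(r/\lambda)^t,\qquad
v(X(t))\le\lambda^{qt}v(X(0)).
\]
The $t$th term in A3 is thus at most a constant times $(pr\lambda^{q/2-1})^t=(\alpha\lambda^{1-q/2})^{-t}$, which is summable.

\smallskip\noindent\emph{The cost and the basis.} Let $w=\sin y$, and set
\[
c=w-\alpha Pw=\sin y-r^{-1}\sin(ry),\qquad \psi=\sin u.
\]
The series \eqref{e:bellman} telescopes, and $w$ is bounded, so $h_\alpha=w$. By \eqref{e:y}, $\|\nabla h_\alpha\|$ is at most a constant times $1/\eps(z)$, which proves (ii). Next,
\[
\nabla c=(\cos y-\cos(ry))\nabla y,\qquad|\cos y-\cos(ry)|\le r^2y^2,
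\]
so \eqref{e:y} also proves (i).

At each point $(0,k)$ we have $y=0$, and hence
\[
\nabla c=0,\qquad\nabla\psi=(1,0)^T,\qquad\nabla h_\alpha=(1+\lambda^k,0)^T.
\]
It follows that $b(t)=0$ and $M(t)=M=1$ for all $t\ge1$, whereas
\[
\theta^*=\sum_{k\ge0}(1-p)p^k(1+\lambda^k)>1.\qedhere
\]
\end{proof}

In this example $h_{\alpha,n}=\sin y-r^{-n}\sin(r^ny)$. These functions converge uniformly to $\sin y$, but their gradients vanish on the line $y=0$, which carries $\pi$. The series \eqref{e:series} converges there, to the wrong value.

\section{Conclusions}

Consistency of $\nabla$-LSTD comes from a cancellation between the eligibility recursion and the Bellman equation over one time step. Assumption A3 supplies the integrability that this requires.

On their own, A1--A3 ensure that the algorithm finds the limit of the finite-horizon solutions. Since A3 constrains the sensitivity process only in steady state, more is needed to identify this limit with $\theta^*$. A growth bound on $\nabla h_\alpha$ suffices, as does mild regularity of $\pi$.

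\end{document}
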